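# Sharp sparsity limits for sequential feature selection in the high-dimensional Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yu and Luo (2022) proved that their partial profile score (PPS) procedure is selection consistent when the number $p_0$ of relevant features is fixed and all submodel coefficients are bounded in $\ell_1$ norm. We study how fast $p_0$ may grow when every nonzero coefficient has size at least one and the dimension is polynomial in the sample size $n$. Consider uncensored data with bounded covariates. Suppose that the relevant features have a density bounded above and below with respect to the product of their marginals, and that the others satisfy an irrepresentable-type condition. For coefficient vectors of norm at most $n^{2-\varepsilon}$, PPS is consistent if $p_0=o(\ln^2n)$. We construct a model in this class, with $p_0$ of order $\ln^2n$, in which PPS fails and marginal screening succeeds. For unbounded coefficients and i.i.d. covariates on a finite set with coincidence probability $\varrho$, the limit is $2\ln n/\ln(1/\varrho)$. Below it PPS is consistent, and above it no procedure is uniformly consistent. Both positive results follow from one theorem, which also covers independent censoring under a follow-up condition.

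**Keywords** Sequential feature selection · Cox model · Partial profile score · Sparsity threshold · Lower bound

## 1 Introduction

In genetic studies of survival, the number of relevant features need not be small, and their combined effect can be large. The theory of selection in the Cox model (Cox 1972) says little about this situation. Analyses of penalized estimators assume a bound on the coefficients or a lower bound on the curvature of the partial likelihood (Bradic et al. 2011; Huang et al. 2013; Kong and Nan 2014). For logistic regression with a Gaussian design, the effect of large coefficients on estimation was determined by Hsu and Mazumdar (2024).

Sequential methods are an inexpensive alternative to penalization. In linear models they tolerate polynomially many relevant features (Luo and Chen 2014). For the Cox model, Hong et al. (2019) studied forward regression. Yu and Luo (2022) introduced the faster PPS procedure, stopped by the extended Bayesian information criterion (EBIC; Chen and Chen 2008; Luo et al. 2015). Both papers bound the $\ell_1$ norm of the limiting coefficients of all small submodels, so they allow only a bounded number of non-vanishing effects. Yu and Luo also take $p_0$ to be fixed.

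We remove the bound on the coefficients and ask how far $p_0$ can then grow. Under the design and censoring conditions of Sect. 3.1, we prove that PPS is consistent when two requirements hold. Both involve an effective sample size that counts subjects with nearly tied risks. The theorem permits discrete covariates and does not require the partial likelihood to have a finite maximizer.

Each requirement has a matching obstruction. The first obstruction applies to every procedure. For independent fair binary covariates, uncensored data and arbitrary coefficients of size at least one, it places the limit at $p_0=2\log_2n$, and PPS attains this constant. The second is specific to PPS. A fit on a single relevant feature can place a fraction of order $1/\ln n$ of the total fitted hazard on a few subjects. An irrelevant feature that happens to match these subjects then outranks the remaining relevant features, once their number is a large multiple of $\ln^2n$. Thus PPS can fail with $n=\exp(c\sqrt{p_0})$ observations, even under arbitrarily weak dependence. To our knowledge, neither threshold has been obtained before.

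Section 2 describes the procedure and the effective sample size. Section 3 states the results, Sect. 4 gives the counterexample, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 The Cox model

We observe $n$ independent copies of $(X,\delta,\boldsymbol Z)$, where $X=\min(T,C)$, $\delta=I(T\le C)$ and $\boldsymbol Z\in\mathbb R^p$ with $p\ge n$. The hazard of $T$ is
$$\lambda(t\mid\boldsymbol Z)=\lambda_0(t)e^{\eta},\qquad \eta=\boldsymbol\beta_0^\top\boldsymbol Z .$$
The unknown function $\Lambda_0(t)=\int_0^t\lambda_0$ is finite for finite $t$, and $\Lambda_0(\infty)=\infty$. Let $s_0$ be the support of $\boldsymbol\beta_0$, and put
$$p_0=|s_0|\ge1,\qquad b=\min\Big\{1,\min_{j\in s_0}|\beta_{0j}|\Big\},\qquad R=p_0\ln p .$$
The whole model may depend on $n$. We write $\|\cdot\|$ for the Euclidean norm and identify a variable with the vector of its $n$ sample values.

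### 2.2 The partial profile score procedure

For a coefficient vector $\boldsymbol\beta$, let $g_j=\boldsymbol\beta^\top\boldsymbol Z_j$ be the linear predictor of subject $j$, and define
$$w_{ij}=\frac{\delta_iI(X_j\ge X_i)e^{g_j}}{\sum_{l:X_l\ge X_i}e^{g_l}},\qquad r_j=\sum_iw_{ij},\qquad M_j=\delta_j-r_j .$$
The $r_j$ are the Cox–Snell residuals. The log partial likelihood is $\ell(\boldsymbol\beta)=\sum_{i:\delta_i=1}\ln w_{ii}$. If $\widehat{\boldsymbol\beta}_s$ maximizes $\ell$ over vectors supported on $s$, the partial profile score of feature $k$ is
$$\psi_k(s)=n^{-1}\langle Z_k,M(\widehat{\boldsymbol\beta}_s)\rangle .$$
When the supremum is not attained, $\ell$ and $M$ are evaluated as limits along a maximizing sequence. The Appendix shows that these limits exist.

PPS starts from $s_{*0}=\emptyset$ and obtains $s_{*m+1}$ by adding the feature with the largest $|\psi_k(s_{*m})|$. It returns the current model as soon as an addition would increase
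$$\mathrm{EBIC}_\gamma(s)=-2\ell(\widehat{\boldsymbol\beta}_s)+|s|\ln n+2\gamma\ln\binom p{|s|}.$$
We standardize covariates by population moments. Sample standardization multiplies the scores by factors that are uniformly $1+o_P(1)$ in our settings, and changes none of the results.

### 2.3 An effective sample size

Let $f(x)=x^2/(1+x)$. For a finite measure $\nu$ on $\mathbb R$ and $h>0$, define
$$\Psi_h(\nu)=\frac1h\int f\big(n\,\nu[x,x+h)\big)\,dx .$$
With $\mu$ the law of $\eta$, put $N_h=\Psi_h(\mu)$ and $N=N_1$. Then $N_h\le n$. Up to constant factors, $N$ is the expected number of subjects whose log relative risk is within distance one of another subject's.

## 3 Theoretical properties

### 3.1 Assumptions

The constants $K>1$ and $q,\omega\in(0,1)$ do not depend on $n$.

(C1) $|Z_j|\le K$, $EZ_j=0$ and $EZ_j^2=1$ for all $j$. The law of $\boldsymbol Z_{s_0}$ has a density with values in $[1/K,K]$ with respect to the product of its marginals.

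(C2) For $k\notin s_0$, $E(Z_k\mid\boldsymbol Z_{s_0})=\boldsymbol\theta_k^\top\boldsymbol Z_{s_0}$ with $\|\boldsymbol\theta_k\|_1\le q$, and $\operatorname{Var}(Z_k\mid\boldsymbol Z_{s_0})\ge1/K$.

(C3) $C$ is independent of $(T,\boldsymbol Z)$. For some $\tau\in(0,\infty]$ with $\Pr(C\ge\tau)\ge\omega$, the restriction $\mu^+$ of $\mu$ to $\{x:\Lambda_0(\tau)e^x\ge\omega\}$ satisfies $\Psi_h(\mu^+)\ge\omega N_h$ for all $h\ge1$.

(C4) $b^2N/R\to\infty$.

(C5) $\ln(N/R)\big/\{\sqrt{p_0}+\min(p_0,1/b)\}\to\infty$.

Conditions (C1) and (C2) hold for independent, bounded, standardized covariates, and they also permit correlation. The $\ell_1$ bound in (C2) is the exact recovery condition of Tropp (2004). It takes the place of (A7) of Yu and Luo.

Condition (C3) asks that follow-up reach a fixed share of the near ties. It holds with $\tau=\infty$ when there is no censoring. It also holds, for some $\omega$, if $\Pr(C\ge\tau)$ and $\Pr(T\le\tau)$ are bounded away from zero and $\|\boldsymbol\beta_0\|\le n$. Indeed, $\mu^+$ then puts mass bounded away from zero on an interval of length $O(n)$, and Lemma 1 gives $\Psi_h(\mu^+)\asymp n$.

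For bounded $p_0$, (C5) follows from (C4). If also $\|\boldsymbol\beta_0\|\le n$, then (C4) reads $b\gg(\ln p/n)^{1/2}$, whereas (A8) of Yu and Luo asks for marginal signals larger than $(\ln p/n)^{1/4}$. We use no counterpart of their coefficient bound (A4), curvature conditions (A5) and (A9), or sign condition (A6). They allow forms of dependence and censoring that we exclude, so the two sets of assumptions are not nested.

### 3.2 Main results

Throughout, $\gamma\ge0$ is fixed and satisfies
$$\liminf_{n\to\infty}\Big\{\gamma-1+\frac{\ln n}{2\ln p}\Big\}>0. \tag{1}$$

**Theorem 1** *Under (C1)–(C5), with probability tending to one,*

1. *$s_{*p_0}=s_0$;*
2. *the EBIC rule stops at $s_{*p_0}$.*

The next result shows that $N$ limits every procedure, whatever the configuration of coefficients.

**Theorem 2** *Let the covariates be independent and satisfy (C1), let $C$ be independent of $(T,\boldsymbol Z)$, and let $p>p_0$. Suppose that $|\beta_{0j_0}|=b$ for some $j_0\in s_0$, and that all irrelevant features have the law of $Z_{j_0}$. For $k\in J=\{j_0\}\cup s_0^c$, obtain $\boldsymbol\beta^{(k)}$ by moving this coefficient to position $k$. Then every selection rule $\widehat s$ satisfies*
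$$\inf_{\lambda_0}\min_{k\in J}\ \Pr\nolimits_{\boldsymbol\beta^{(k)},\lambda_0}\big(\widehat s=\operatorname{supp}\boldsymbol\beta^{(k)}\big)\le\frac{c\,b^2N+\ln2}{\ln(p-p_0+1)},$$
*where $c$ depends only on $K$.*

In this setting, with (C3) and bounded $p_0$, PPS is consistent if $b^2N/\ln p\to\infty$. If $b^2N/\ln p\to0$, no rule is consistent uniformly over $k$ and $\lambda_0$. For growing $p_0$ we obtain two sharp limits.

**Theorem 3** *Let $n\le p\le n^\kappa$ for a fixed $\kappa$, and fix $\varepsilon\in(0,1/4]$.*

1. *Assume (C1)–(C3), $b=1$ and $\|\boldsymbol\beta_0\|\le n^{2-\varepsilon}$. If $p_0=o(\ln^2n)$, then PPS is selection consistent.*
2. *There are a constant $A$ and a sequence of uncensored models satisfying (C1)–(C4), with $p_0\sim A\ln^2n$ and $1\le\beta_{0j}\le2p_0$ on $s_0$, that have the following properties. The density in (C1) lies in $[1-2\varepsilon,1+2\varepsilon]$, and the irrelevant features are independent of the relevant ones. With probability tending to one, the second feature chosen by PPS is irrelevant and belongs to its output, while $\{k:|\psi_k(\emptyset)|>n^{-1/4}\}=s_0$.*

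**Theorem 4** *Let $n\le p\le n^\kappa$, fix $\varepsilon>0$, and suppose there is no censoring. Let the covariates be i.i.d. from a fixed standardized law with finite support, and put $\varrho=\Pr(Z_1=Z_2)$. Consider all baseline hazards and all coefficient vectors with $p_0$ nonzero entries, each of absolute value at least one.*

1. *If $p_0\le(2-\varepsilon)\ln n/\ln(1/\varrho)$, PPS returns $s_0$ with probability tending to one, uniformly over this class.*
2. *If $(2+\varepsilon)\ln n/\ln(1/\varrho)\le p_0\le p/2$, then for every selection rule the infimum of $\Pr(\widehat s=s_0)$ over this class tends to zero.*

## 4 A design on which the procedure fails

We now give the model of Theorem 3(2). Let $m\sim A\ln^2n$ be odd and put $D=2\varepsilon^{-1}\ln n$. Let $Z_2,\dots,Z_p$ be independent fair signs, and set $W=Z_2+\dots+Z_{m+1}$. An independent fair coin $B\in\{0,1\}$ assigns each subject to a stratum, and a variable $V$ is generated as follows.

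- In the lower stratum, $B=0$, set $V=0$.
- In the upper stratum, $B=1$, a subject is *rare* with probability $\sqrt{\ln n}/n$, independently of the signs. A rare subject has $V=D$.
- The other upper subjects are *ordinary*. Given the signs, they have $V=1$ with probability $\frac12+\varepsilon\operatorname{sgn}W$, and $V=0$ otherwise.

Let $Z_1$ be the standardized version of $B+V/n$. Take $\lambda_0=1$ and, up to an additive constant,
$$\eta=3m(B+V/n)+W .$$
Thus $s_0=\{1,\dots,m+1\}$ and $\beta_{01}\sim3m/2$. The density in (C1) takes only the values $1$ and $1\pm2\varepsilon$.

PPS first selects $Z_1$. Because $V$ is correlated with the omitted sum $W$, the fit increases the coefficient of $Z_1$ until the rare subjects balance the score equation. Their residuals then add up to order $n/\ln n$. The sensitivity of Cox fits to outlying covariate values is classical (Reid and Crépeau 1985). Here it arises with bounded covariates and a correctly specified full model. The scores $\psi_k(\emptyset)$, which are the screening statistics of Gorst-Rasmussen and Scheike (2013), are not affected.

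## 5 Conclusion

For polynomial $p$, effects of size at least one and $\|\boldsymbol\beta_0\|\le n^{2-\varepsilon}$, the sparsity that PPS can guarantee under (C1)–(C3) has its threshold at order $\ln^2n$. For i.i.d. finitely supported covariates, no censoring and no upper bound on the effects, PPS reaches the limit $2\ln n/\ln(1/\varrho)$ that binds all procedures. The latter obstruction uses very large coefficients, as Theorem 3(1) shows it must.

We do not know whether (C5) is needed under exact independence. We have not treated covariate-dependent censoring, and the counterexample does not rule out a repair by backward deletion.

## Appendix

In the lemmas and the proof of Theorem 1, the symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants that do not depend on $n$, $s$ or $k$. A superscript $0$ denotes evaluation at $\boldsymbol\beta_0$. Put
$$F=\sum_{i\ne j}w_{ij},\qquad H(\boldsymbol\beta,\boldsymbol\beta')=\sum_{i,j}\Big(\sqrt{w_{ij}(\boldsymbol\beta)}-\sqrt{w_{ij}(\boldsymbol\beta')}\Big)^2 .$$
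Then $\|M\|_1\le2F$ and $\langle v,M\rangle=\sum_{i,j}w_{ij}(v_i-v_j)$.

For a probability vector $w$, let $\mathcal K(w,v)=\ln\sum_jw_je^{v_j}-\sum_jw_jv_j$. This is the Kullback–Leibler divergence from $w$ to its exponential tilt by $v$, so it dominates their squared Hellinger distance. Writing $w_i=(w_{ij})_j$ and viewing $\ell$ as a function of $g$, we have
$$\ell(g+v)-\ell(g)=\langle v,M\rangle-\sum_{i:\delta_i=1}\mathcal K(w_i,v). \tag{2}$$
If $\|v\|_\infty\le2K$ and $|t|\le1$, then
$$\mathcal K(w_i,tv)\lesssim t^2(1-w_{ii}),\qquad|\mathcal K(w,tv)-\mathcal K(w',tv)|\lesssim t^2\|w-w'\|_1. \tag{3}$$
For the first bound, subtract $v_i$ from $v$ and use $\ln x\le x-1$. For the second, $\partial\mathcal K/\partial w_j$ equals a term free of $j$ plus $O(t^2)$. Applying $1-x\le-\ln x$ to each Hellinger affinity gives
$$H(\boldsymbol\beta,\boldsymbol\beta')\le2\ell\{(\boldsymbol\beta+\boldsymbol\beta')/2\}-\ell(\boldsymbol\beta)-\ell(\boldsymbol\beta'). \tag{4}$$

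By (4), the weights converge to a common limit along all maximizing sequences. We argue below as if $\widehat{\boldsymbol\beta}_s$ exists. If it does not, use the maximizer of $\ell(\boldsymbol\beta)-x\|\boldsymbol\beta\|^2$ and let $x\downarrow0$ with the data fixed. The scores on $s$ and $\langle g,M\rangle=2x\|\boldsymbol\beta\|^2$ then tend to zero, which is all that the arguments need.

**Lemma 1**

(a) *$\Psi_h$ is monotone, convex and translation invariant, and $\Psi_h(x\nu)\le x^2\Psi_h(\nu)$ for $x\ge1$. For $h\le h'$, $\Psi_h/2\le\Psi_{h'}\le4(h'/h)\Psi_h$. For any grid of intervals $I$ of length $h$, $\sum_If(n\nu(I))$ is within a factor $4$ of $\Psi_h(\nu)$.*

(b) *For probability measures $\nu,\nu'$,*
$$n\int\min\Big\{1,n\int e^{-|x-x'|/h}\nu'(dx')\Big\}\nu(dx)\lesssim\Psi_h(\nu)+\Psi_h(\nu').$$

(c) *If $\nu$ gives mass $a$ to an interval of length $L$, then $\Psi_1(\nu)\ge n^2a^2/(1+L+na)$. In particular, (C1) implies $N\gtrsim n^2/(n+\|\boldsymbol\beta_0\|)$.*

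**Proof of Lemma 1** The function $f$ is increasing and convex, and $f(xz)\le x^2f(z)$ for $x\ge1$. Also
$$\sum_{l=1}^mf(x_l)\le f\Big(\sum_{l=1}^mx_l\Big)\le m\sum_{l=1}^mf(x_l).$$
Hence $\Psi_h\le\Psi_{mh}\le m\Psi_h$ for integers $m$. General $h'$ follows because $h\Psi_h$ is nondecreasing. Moreover, $\Psi_h$ is the average of the grid sums over shifts, and a cell of one grid is covered by two cells of any other. This proves (a).

For (b), let $x_l$ and $x'_l$ be $n$ times the masses of the $l$th cell. The left side is at most
$$\sum_{x_l\ge1}x_l+e\sum_{x_l<1}\sum_{l'}e^{-|l-l'|}x_lx'_{l'} .$$
Now use $x\le2f(x)$ for $x\ge1$, and $xx'\le2f(x)+2f(x')$ for $x<1$.

Part (c) follows from Jensen's inequality, and then from Chebyshev's inequality with $E\eta^2\le K\|\boldsymbol\beta_0\|^2$. □

Write $y_i=-\ln\Lambda_0(T_i)=\eta_i+G_i$. The $e^{-G_i}$ are standard exponential and independent of the covariates. Put
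$$d_i=\min_{j\ne i}|y_i-y_j|,\qquad\Delta_h=\sum_ie^{-d_i/h}.$$
For $s\subseteq s_0$, let
$$u=\boldsymbol\beta_{0s}^\top\boldsymbol Z_s,\qquad W=\eta-u,\qquad\sigma=\|\boldsymbol\beta_{0,s_0\setminus s}\|,\qquad h=\max(1,\sigma).$$
For $k\notin s_0$, let $e_k=Z_k-\boldsymbol\theta_k^\top\boldsymbol Z_{s_0}$. We use the norm
$$\|v\|_*=\min\{\|v'\|_1+\sqrt R\,\|v''\|:v=v'+v''\},$$
familiar from Rademacher sums (Montgomery-Smith 1990). We also use negative association of multinomial counts $n_I$: $E\prod\phi_I(n_I)\le\prod E\phi_I(n_I)$ when the $\phi_I\ge0$ are all increasing or all decreasing (Joag-Dev and Proschan 1983).

**Lemma 2** *Assume (C1)–(C4) and fix $\epsilon>0$. With probability at least $1-\epsilon-o(1)$ the following hold, with constants that may depend on $\epsilon$.*

(a) *$\ell(\boldsymbol\beta)\le\ell(\boldsymbol\beta_0)+O(R)$ for all $k$ and all $\boldsymbol\beta$ supported on $s_0\cup\{k\}$.*

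(b) *$|\langle e_k,v\rangle|\lesssim1+\|v\|_*$ for all $k\notin s_0$, whenever $v=M(\boldsymbol\beta)$ or $v=M(\boldsymbol\beta)-M^0$ with $\boldsymbol\beta$ supported on $s_0$.*

(c) *$F^0+\|M^0\|^2\lesssim N$.*

(d) *$\sum_j|G_j|(1+e^{-12G_j})I(d_j<4|G_j|)\lesssim N$.*

(e) *$\Delta_h\lesssim N_h$ for every $s\subseteq s_0$.*

**Proof of Lemma 2** Fix a support of size at most $p_0+1$. Truncate every difference $g_j-g_i$ to $[-n^2,n^2]$ and round it down to a multiple of $1/n$. Classify coefficient vectors by the resulting array. The classes are cut out by $O(n^5)$ hyperplanes, so there are $e^{O(R)}$ of them. Choose representatives that depend only on the covariates in the support.

A nonzero weight satisfies $1/w_{ij}=\sum_{X_l\ge X_i}e^{g_l-g_j}$. Within a class, two corresponding weights therefore either are both at most $e^{-n^2}$ or have ratio $1+O(1/n)$. Passing to the representative changes $M$ by $O(1)$ in $\ell_1$ norm. It changes $\ell(\boldsymbol\beta)$ by $O(1)$ whenever $\ell(\boldsymbol\beta)\ge\ell(0)\ge-n\ln n$.

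Given the covariates, the past and the time of the next failure, the failing subject is drawn according to the true weights. Hence
$$E\exp\{\ell(\boldsymbol\beta)-\ell(\boldsymbol\beta_0)\}\le1 \tag{5}$$
for any $\boldsymbol\beta$ that depends only on the covariates. A union bound over representatives and $k$ proves (a).

Given the relevant covariates and the outcomes, the entries of $e_k$ are independent, centred and bounded by $2K$. For each representative, apply Hoeffding's inequality to the part $v''$ of an optimal decomposition. A union bound proves (b).

The vector $M^0$ is a sum of martingale differences, one per failure. The conditional mean of the squared norm of a difference is $1-\sum_j(w^0_{ij})^2$. This is also the conditional mean of $1-w^0_{ii}$, so $E\|M^0\|^2=EF^0$. Further,
$$\delta_i(1-w^0_{ii})\le\min\Big\{1,\sum_{j\ne i}\min(1,e^{\eta_j-\eta_i})I(T_j>T_i)\Big\}.$$
Given the covariates, the $j$th summand has mean at most $e^{-|\eta_j-\eta_i|}$. Jensen's inequality and Lemma 1(b) give
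$$EF^0\lesssim N \tag{6}$$
with an absolute constant. Markov's inequality proves (c).

By convexity, the law $\mu_y$ of $y$ satisfies $\Psi_x(\mu_y)\le N_x$ for all $x>0$. If $d_j<4|G_j|$, then $|\eta_j-y_l|\le1+5|G_j|$ for some $l\ne j$. Given $G_j$, Lemma 1 bounds the probability of this event by $O\{(1+|G_j|)N/n\}$. The sum in (d) thus has mean $O(N)$, and (d) follows.

For (e), let $l\ge1$ be an integer. Two points at distance at most $lh$ share a cell in one of two grids of mesh $4lh$, offset by $2lh$. A cell count $n_I$ with mean $x$ satisfies
$$\ln E\exp\{n_II(n_I\ge2)\}\le\ln\Big\{1+\sum_{j\ge2}\frac{(ex)^j}{j!}\Big\}\lesssim f(x).$$
By negative association, $\#\{j:d_j\le lh\}\lesssim lN_h$ except with probability $2e^{-lN_h}$. Since $N_h\ge N/2\gg p_0$, we may take a union over $l$ and $s$. Summing these bounds with weights $e^{1-l}$ proves (e). □

The next lemma supplies many pairs of comparable subjects. Put $\zeta=W/\sigma$ if $s\ne s_0$. If $s=s_0$, let $\zeta$ be any of the variables $\pm e_k$.

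**Lemma 3** *Assume (C1)–(C4). There is a constant $c_1\in(0,1]$ such that the following holds with probability tending to one. For every $(s,\zeta)$ and every linear function $a$ of $\boldsymbol Z_s$, there are $\gtrsim N_h$ disjoint pairs $(j,j')$ with*
$$\begin{gathered}\delta_j=1,\quad X_{j'}\ge X_j,\quad a_j\le a_{j'},\\ \zeta_j-\zeta_{j'}\ge c_1,\quad y_j-y_{j'}\ge c_1h/2,\quad|\eta_j-\eta_{j'}|\lesssim h.\end{gathered} \tag{7}$$

**Proof of Lemma 3** Let $s\ne s_0$. Under the product of the marginals, $\zeta$ has mean zero, variance one and fourth moment at most $K^2+3$. Its positive and negative parts therefore have means bounded away from zero. The true conditional law of $\boldsymbol Z_{s_0\setminus s}$ given $\boldsymbol Z_s$ has density in $[K^{-2},K^2]$ with respect to the product law. The Paley–Zygmund inequality gives, for some $c_1$,
$$\Pr(\zeta\ge0\mid\boldsymbol Z_s)\gtrsim1,\qquad\Pr(\zeta\le-c_1\mid\boldsymbol Z_s)\gtrsim1,\qquad E(\zeta^2\mid\boldsymbol Z_s)\lesssim1. \tag{8}$$
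For $s=s_0$, the same bounds follow from (C2).

Put $\eta_*=\ln\{\omega/\Lambda_0(\tau)\}$, and let $\nu$ be the law of $u$. Work for the moment under the product law. By Lemma 1(a), this changes the values of $\Psi_h$ only by bounded factors. Since $\Pr(|W|\le2h)\ge3/4$, we have $\Psi_h(\nu)\lesssim N_h$.

Let $\mathcal U=\{x:\Pr(x+W\ge\eta_*)\ge\vartheta\}$, and let $\nu_W$ be the restriction of $\nu$ to $\mathcal U^c\cap[\eta_*-W,\infty)$. Then $E\nu_W\le\vartheta\nu$. Convexity, translation invariance and the bound $f(xz)\le xf(z)$ for $x\le1$ give
$$\Psi_h(\mu^+)\le2\Psi_h(\nu|_{\mathcal U})+2E\Psi_h(\nu_W)\le2\Psi_h(\nu|_{\mathcal U})+2\vartheta\Psi_h(\nu).$$
For a small constant $\vartheta$, (C3) implies $\Psi_h(\nu|_{\mathcal U})\gtrsim N_h$. This bound also holds under the true law, to which we now return.

Take a grid of mesh $c_1h/2$ and pair off subjects whose values of $u$ lie in $\mathcal U$ and in a common cell. A count $n_I$ with mean $x$ satisfies $Ee^{-\lfloor n_I/2\rfloor}\le e^{-cf(x)}$. For $x\le4$ this follows from $\Pr(n_I\ge2)\gtrsim x^2$, and for $x>4$ from the binomial generating function. By negative association, we obtain $\gtrsim N_h$ pairs except with probability $e^{-c'N_h}$.

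Condition on all the sample values of $\boldsymbol Z_s$. For a pair in either order, consider the event
$$\begin{gathered}0\le\zeta_j\le c_2,\quad\eta_j\ge\eta_*,\quad-c_2\le\zeta_{j'}\le-c_1,\\ G_j\ge1+\ln(1/\omega),\quad G_{j'}\le0,\quad\min(C_j,C_{j'})\ge\tau .\end{gathered}$$
The events $\zeta_j\ge0$ and $\eta_j\ge\eta_*$ are nested. By (8) and the definition of $\mathcal U$, the displayed event has probability $\gtrsim1$ when $c_2$ is large. It implies $T_j<\tau$ and
$$y_j-y_{j'}\ge-c_1h/2+c_1\sigma+1\ge c_1h/2 .$$
It therefore implies all of (7) except $a_j\le a_{j'}$.

Order each pair so that $a_j\le a_{j'}$, breaking ties by index. As $a$ varies, at most $e^{O(R)}$ systems of orders occur, because they are determined by at most $n$ hyperplanes in dimension at most $p_0$. For each system the pairs are independent. Chernoff's bound and a union bound finish the proof, since $N\gg R$. □

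We record how such pairs contribute to $H$. Suppose that $\delta_j=1$, $X_{j'}\ge X_j$, $|\eta_j-\eta_{j'}|\lesssim1$ and $(\eta_j-\eta_{j'})-(g_j-g_{j'})\ge t>0$. For each failure $i$ with $X_i\le X_j$, the vector $(\sqrt{w_{ij}},\sqrt{w_{ij'}})$ and its true counterpart form the angle
$$\arctan e^{(\eta_j-\eta_{j'})/2}-\arctan e^{(g_j-g_{j'})/2}\gtrsim\min(t,1).$$
Summing over $i$, the columns $j$ and $j'$ contribute to $H(\boldsymbol\beta,\boldsymbol\beta_0)$ at least a constant times
$$\max(r_j,r_j^0)\min(t^2,1). \tag{9}$$

At $\widehat{\boldsymbol\beta}_s$, define
$$\Gamma=\sum_{i,j}w_{ij}(y_i-y_j),\qquad S=\langle W,M\rangle,\qquad\Theta=N_h+\Gamma/h .$$
Every term of $\Gamma$ is nonnegative. The following deterministic lemma is the source of the logarithm in (C5). Here $\ln_+=\max(\ln,0)$.

**Lemma 4** *At $\widehat{\boldsymbol\beta}_s$, we have $\sum_jd_j|M_j|\le2\Gamma$, $F\le\Gamma/h+e\Delta_h$, and*
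$$\sum_jr_j\ln_+r_j+\sum_{j:\delta_j=1}(1-r_j)_+\ln(1/r_j)\le3\Gamma/h+5\Delta_h. \tag{10}$$

**Proof of Lemma 4** If $i\ne j$ and $w_{ij}>0$, then $y_i-y_j\ge\max(d_i,d_j)$. This gives the first claim. It also gives $F\le\Gamma/h+\#\{i:d_i\le h\}$, and hence the second.

Number the failures in time order. Let $\Sigma_l$ be the sum of $e^{g_j}$ over the $l$th risk set, and put $x_l=\Sigma_l\sum_{i<l}\Sigma_i^{-1}$. Thus $x_l$ is the total of $w_{ij}$ over failures $i<l$ and subjects $j$ at risk at $l$.

We have $r_j=e^{g_j}\sum_{i:X_i\le X_j}\Sigma_i^{-1}$, with the sum taken over failures. The score equation gives $\langle g,M\rangle=0$. Summation by parts, with $0\ln0=0$, now yields
$$\sum_j(r_j-\delta_j)\ln r_j=\sum_{l\ge2}x_l\ln(1+1/x_l).$$
Since $d_l\le y_{l-1}-y_l$, telescoping gives $\sum_lx_ld_l\le\Gamma$. For $t\ge0$,
$$x\ln(1+1/x)\le xt+e^{-t}.$$
Taking $t=d_l/h$ bounds the preceding sum by $\Gamma/h+\Delta_h$.

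A censored subject has $r_j=\sum_{i\ne j}w_{ij}$. The same inequality therefore gives $\sum_{\delta_j=0}r_j\ln_+(1/r_j)\le\Gamma/h+\Delta_h$. For failures, use $r\ln_+r\le(r-1)_+\ln r+(r-1)_+$ and $\sum_j(r_j-1)_+\le F$. Adding the three bounds proves (10). □

**Lemma 5** *On the events of Lemmas 2 and 3, for large $n$ and all $s\subseteq s_0$,*
$$\Gamma\le4S+O(N_h),\qquad2H(\widehat{\boldsymbol\beta}_s,\boldsymbol\beta_0)\le S+O(R). \tag{11}$$
*If $s\ne s_0$, then $S\gtrsim\sigma\min(\sigma,1)\,\Theta$.*

**Proof of Lemma 5** Since $\langle u,M\rangle=0$, we have $\Gamma=\langle y,M\rangle=S+\langle G,M\rangle$. Subjects with $d_j\ge4|G_j|$ contribute at most $\Gamma/2$ to $\langle G,M\rangle$. For the others, use
$$G_jM_j\le\tfrac1{12}r_j\ln_+r_j+|G_j|(1+e^{-12G_j}),$$
which follows by comparing $r_j$ with $e^{-12G_j}$. Lemma 2(d,e) and (10) give $\langle G,M\rangle\le3\Gamma/4+O(N_h)$. This proves the first bound.

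Write $H=H(\widehat{\boldsymbol\beta}_s,\boldsymbol\beta_0)$. Identity (2) with $v=\eta-g$ gives $\ell(\boldsymbol\beta_0)-\ell(\widehat{\boldsymbol\beta}_s)\le S-H$. By (4) and Lemma 2(a), $H\le\ell(\boldsymbol\beta_0)-\ell(\widehat{\boldsymbol\beta}_s)+O(R)$. The second bound follows.

Now let $s\ne s_0$. If $\Gamma\ge c_3hN_h$ for a large constant $c_3$, then (11) gives $S\ge\Gamma/8\gtrsim h\Theta$, which suffices.

Otherwise $\Theta\lesssim N_h$. By (10), at most $O\{N_h/\ln(1/c_4)\}$ failures have $r_j<c_4\le1/2$. We may thus choose a constant $c_4$ so that at least half of the pairs in any family from Lemma 3 have $r_j\ge c_4$.

Apply Lemma 3 with $a=g$. For a failure $i$ with $X_i\le X_j$, we have $w_{ij'}\ge w_{ij}$ and $y_i-y_{j'}\ge c_1h/2$. Hence
$$\Gamma\ge\frac{c_1h}2\sum_{\text{pairs}}r_j\gtrsim hN_h .$$
By (11), $S\gtrsim hN_h$ once $\sigma$ exceeds a large constant $\sigma_0$.

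For $\sigma\le\sigma_0$, apply Lemma 3 with $a=g-u$. Its pairs satisfy $(\eta_j-\eta_{j'})-(g_j-g_{j'})\ge c_1\sigma$. By (9), $H\gtrsim\min(\sigma^2,1)N_h$. Since $\sigma\ge b$, (C4) and (11) give $S\gtrsim\min(\sigma^2,1)N_h$, as required. □

**Proof of Theorem 1** We work on the events of Lemmas 2 and 3. This suffices because $\epsilon$ is arbitrary. Put $\xi=(N/R)^{1/2}$, so that $\xi\to\infty$.

For any $\boldsymbol\beta$, write $H=H(\boldsymbol\beta,\boldsymbol\beta_0)$ and $z_j=\sqrt{r_j}-\sqrt{r_j^0}$. Then $\|z\|^2\le H$ and $M_j^0-M_j=z_j^2+2z_j\sqrt{r_j^0}$. On $\{r_j^0\le\xi\}$, the second term has Euclidean norm at most $2\sqrt{\xi H}$. On the complement, its $\ell_1$ norm is $O(\sqrt{HN/\xi})$, because $r_j^0\le4(M_j^0)^2/\xi$ there. Therefore
$$\|M-M^0\|_*\lesssim H+H^{1/2}(NR)^{1/4}. \tag{12}$$

*The order of selection.* Fix $s\subsetneq s_0$ and evaluate $M$ at $\widehat{\boldsymbol\beta}_s$. Put
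$$U=\max_{k\in s_0\setminus s}|\langle Z_k,M\rangle|,\qquad L=\|\boldsymbol\beta_{0,s_0\setminus s}\|_1 .$$
We have $U\ge S/L$ and $L\le\min(\sqrt{p_0}\,\sigma,\sigma^2/b)$. Lemma 5 gives
$$U\gtrsim\begin{cases}\Theta/\sqrt{p_0},&\sigma\ge1,\\ \Theta\max(b,L/p_0),&\sigma<1.\end{cases} \tag{13}$$
The scores on $s$ vanish. By (C2) and Lemma 2(b), every $k\notin s_0$ therefore satisfies
$$|\langle Z_k,M\rangle|\le qU+O(1+\|M\|_*).$$
Since $U\to\infty$, it suffices to show that $\|M\|_*=o(U)$ uniformly in $s$. Fix $\epsilon_0\in(0,1)$.

Suppose that $L\ge\epsilon_0$. By (10), the entries of $M$ with $r_j>\xi$ have $\ell_1$ norm $O(\Theta/\ln\xi)$. The other entries have squared norm at most $2\xi F\lesssim\xi\Theta$. Hence
$$\|M\|_*\lesssim\Theta/\ln\xi+\sqrt{R\xi\Theta}\lesssim\Theta/\ln\xi,$$
which is $o(U)$ by (13) and (C5).

Suppose that $L<\epsilon_0$, so that $\sigma<1$ and $U\gtrsim bN$. By (11), (12), Lemma 2(c) and (C4),
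$$\|M\|_*\lesssim S+\sqrt{NR}\le\epsilon_0U+o(U).$$
The implied constant does not depend on $\epsilon_0$, which is arbitrary. This proves part 1.

*No early stop.* Move the coefficient of the selected feature by $cU/\Theta$ in the direction of its score. For small $c$ this step is at most one, since $U\le2KF\lesssim\Theta$. By (2), (3) and (13), $\ell$ increases by
$$\gtrsim U^2/\Theta\gtrsim b^2N/p_0\gg\ln p .$$
The EBIC penalty increases by at most $(1+2\gamma)\ln p$, so the procedure continues.

*The stop at $s_0$.* For $s=s_0$ we have $S=0$. By (11), $\Theta\lesssim N$ and $H(\widehat{\boldsymbol\beta}_{s_0},\boldsymbol\beta_0)\lesssim R=o(N)$. By (10) and $\|z\|^2\le H$, at least half of the pairs in any family from Lemma 3 have $r_j^0\gtrsim1$.

Parametrize the model $s_0\cup\{k\}$ by $g=\boldsymbol\alpha^\top\boldsymbol Z_{s_0}+te_k$, and let $\boldsymbol\alpha_0$ be the true value. Consider any point with $\ell(\boldsymbol\alpha,t)\ge\ell(\boldsymbol\beta_0)$. By (4) and Lemma 2(a), $H\{(\boldsymbol\alpha,t),\boldsymbol\beta_0\}\lesssim R$.

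Apply Lemma 3 with $a=\boldsymbol\alpha^\top\boldsymbol Z_{s_0}-\eta$ and $\zeta=-\operatorname{sgn}(t)e_k$. Then (9) gives $N\min(t^2,1)\lesssim R$, so
$$|t|\lesssim\sqrt{R/N}.$$

At every point, $F\le2F^0+2H$, where $H$ is the distance to $\boldsymbol\beta_0$. Thus $F(\boldsymbol\alpha,t)\lesssim N$. By (3) and the triangle inequality, $H\{(\boldsymbol\alpha,0),\boldsymbol\beta_0\}\lesssim R$. At $(\boldsymbol\alpha,0)$, the Cauchy–Schwarz inequality then gives
$$\sum_i\|w_i-w_i^0\|_1\le2\sum_{i\ne j}|w_{ij}-w_{ij}^0|\lesssim\sqrt{RN}.$$
Let $\mathcal D_k(\boldsymbol\alpha,t)=\ell(\boldsymbol\alpha,t)-\ell(\boldsymbol\alpha,0)$. By (2), (3), (12) and Lemma 2(b),
$$\begin{aligned}|\mathcal D_k(\boldsymbol\alpha,t)-\mathcal D_k(\boldsymbol\alpha_0,t)|&\lesssim|t|\{R+R^{1/2}(NR)^{1/4}\}+t^2\sqrt{RN}\\&\lesssim R(R/N)^{1/4}.\end{aligned}$$
This is $o(\ln p)$, because (C5) implies $p_0^4R/N\to0$.

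Fix $\epsilon_1\in(0,1/2)$ and consider the $O(\ln n)$ points $t=\pm(1-\epsilon_1)^l$ with $1/n\le|t|\le1$. By (5), with probability tending to one, $\mathcal D_k(\boldsymbol\alpha_0,t)\le(1+\epsilon_1)\ln p$ at all these points and for all $k$. The function $\mathcal D_k(\boldsymbol\alpha_0,\cdot)$ is concave, vanishes at zero, and is $O(1)$ for $|t|\le2/n$. Hence
$$\max_{k\notin s_0}\sup_{|t|\le1}\mathcal D_k(\boldsymbol\alpha_0,t)\le\frac{1+\epsilon_1}{1-\epsilon_1}\ln p .$$
Adding any irrelevant feature to $s_0$ therefore increases the maximum of $2\ell$ by at most $(2+o_P(1))\ln p$. Condition (C5) gives $p_0=o(\ln^2n)$, so the penalty increases by $\ln n+(2\gamma+o(1))\ln p$. By (1), the procedure stops. □

**Proof of Theorem 2** Independent censoring can be simulated, so it suffices to treat randomized rules for uncensored data.

Consider first rules that use only the covariates and the order of the failures. Let $P_k$ be the law of these data under $\boldsymbol\beta^{(k)}$, and let $P_0$ be their law when the moving coefficient is deleted. The likelihood of the order is $e^\ell$, and all the $\boldsymbol\beta^{(k)}$ have the same $N$. By (2), (3) and (6), $\mathrm{KL}(P_k\|P_0)\le cb^2N$. Fano's inequality bounds the success probability, averaged over $k\in J$, by $(cb^2N+\ln2)/\ln|J|$.

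We reduce a general rule to such a rule by a Ramsey argument of the kind used by Moran et al. (1985). Ramsey's theorem states that any finite colouring of the $n$-element sets of positive integers is constant on the $n$-element subsets of some infinite set.

Fix $\epsilon>0$. Write $\Lambda_0(T_i)=x(m_i-U_i)$, with $m_i$ a positive integer and $U_i\in[0,1)$. The joint law of the covariates, $\boldsymbol m$ and $\boldsymbol U$ does not depend on $\lambda_0$. Cell averages of a density converge to it in $L^1$. We can therefore choose $x$ small and $m^*$ large so that, for every $k$:

- replacing $\boldsymbol U$ by an independent uniform vector changes this law by at most $\epsilon$ in total variation;
- the $m_i$ are distinct and at most $m^*$, except with probability $\epsilon$.

For an $n$-element set $E$ of positive integers, let $E[\boldsymbol m]$ list its elements in the same relative order as $\boldsymbol m$. Let $\pi_{k,\boldsymbol m}(E)$ be the probability under $\boldsymbol\beta^{(k)}$ that the cell vector equals $\boldsymbol m$ and the rule answers correctly when given the times $E[\boldsymbol m]-\boldsymbol U'$. Here $\boldsymbol U'$ is an independent uniform vector.

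Colour $E$ by these numbers, rounded down to multiples of $\epsilon/(m^*)^n$, for all $k$ and all $\boldsymbol m$ with distinct entries at most $m^*$. Let $t_1<t_2<\cdots$ be a monochromatic set, and put $E_0=\{t_1,\dots,t_n\}$. Set $\lambda_0=x$ on $\bigcup_l(t_l-1,t_l]$ and $\lambda_0=0$ elsewhere.

Under this baseline, $T_i=t_{m_i}-U_i$. The success probability under $\boldsymbol\beta^{(k)}$ is therefore at most $\sum_{\boldsymbol m}\pi_{k,\boldsymbol m}(E_0)+3\epsilon$. The sum is at most the success probability of a rule that uses only the covariates and the order. Letting $\epsilon\downarrow0$ completes the proof. □

**Proof of Theorem 3** In part 1, Lemma 1(c) gives $N\gtrsim n^\varepsilon$, while $R=O(\ln^3n)$. Hence (C4) and (C5) hold, and Theorem 1 applies.

For part 2, take the model of Sect. 4. It satisfies (C1)–(C3) with $K=2$, and (C4) by Lemma 1(c). All assertions below hold with probability tending to one. Implied constants may depend on $\varepsilon$ and $\kappa$, but not on $A$. The values of $\eta$ in the two strata differ by at least $m\gg\ln n$, so all upper subjects fail before all lower subjects.

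*The first step.* In the empty model, $r_i$ is the conditional mean of the exponential variable $-\ln\{1-F_T(T_i)\}$ given the ranks, where $F_T$ is the distribution function of $T$. The conditional variances sum to $O(\ln n)$. Let $\mathcal N$ be a standard normal variable independent of $B$, with distribution function $\Phi$. Then
$$\big(B,\ W/\sqrt m,\ 1-F_T(T)\big)\Rightarrow\big(B,\ \mathcal N,\ \{B+\Phi(\mathcal N)\}/2\big).$$
The limiting residual $1+\ln[\{B+\Phi(\mathcal N)\}/2]$ is centred and increases in both $B$ and $\mathcal N$. By the law of large numbers, $\psi_1(\emptyset)$ and $\langle W,M\rangle/(n\sqrt m)$ converge to positive constants.

Given $W$, $Z_1$ and the failure times, the sample values of $Z_j$ for $2\le j\le m+1$ are independent across subjects, with means $W_i/m$. Hoeffding's inequality gives, uniformly,
$$\psi_j(\emptyset)\asymp m^{-1/2}\quad(2\le j\le m+1),\qquad|\psi_k(\emptyset)|\lesssim\sqrt{\ln p/n}\quad(k\notin s_0).$$
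This proves the screening claim and shows that $s_{*1}=\{1\}$.

*The rare subjects.* Their number $n_r$ is of order $\sqrt{\ln n}$. The failure-time laws of a rare and an ordinary subject differ by $O(mD/n)$ in total variation. Up to $o(1)$ in total variation, the rare subjects therefore occupy uniformly random ranks in the upper stratum. Consequently at least $n_r/3$ of them outlive the first half of that stratum, and none is among its last $n/n_r^2$ failures.

*The fit on $\{1\}$.* Write $g=t(nB+V)$ and $Q(t)=\sum_{j\text{ rare}}r_j$. The score is
$$\ell'(t)=n\langle B,M\rangle+\sum_{j\text{ ordinary}}V_jM_j+D\{n_r-Q(t)\}. \tag{14}$$
For $t\ge1/D$, we have $0\le\langle B,M\rangle\le n^2e^{-n/D}$, so the first term is negligible.

Let $U_0(t)$ be the score of $V$ in the sample consisting only of the $n_0\sim n/2$ ordinary subjects. As in the first step,
$$U_0(0)/n_0\to E\big[(\tfrac12+\varepsilon\operatorname{sgn}\mathcal N)\{1+\ln\Phi(\mathcal N)\}\big]=\varepsilon\ln2 .$$
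Since $U_0'\ge-n_0/4$, we have $U_0(t)\ge\varepsilon n/5$ on $[0,\varepsilon]$. Enlarging a risk set decreases the weights of its existing members. On this interval, the middle term of (14) therefore lies between $\varepsilon n/5-n_r$ and $n$.

At $t=1/D$, we have $Q\le en_r(1+\ln n)$, so $\ell'>0$. At $t=\varepsilon$, a rare subject has $e^{tV}=n^2$, so $Q\ge n/5$ and $\ell'<0$. The maximizer thus lies in $(1/D,\varepsilon)$, and there (14) gives
$$Q\asymp n/\ln n. \tag{15}$$

Put $x=e^{tD}$ at the maximizer. The first half of the upper failures gives $Q\gtrsim n\,n_rx/(n+n_rx)$. Since $Q=o(n)$, this implies $n_rx\lesssim Q$. Each rare subject therefore has
$$r_j\le x\sum_{n/n_r^2\le l\le n}l^{-1}\lesssim Q\,\frac{\ln n_r}{n_r}.$$
Every other $r_j$ is at most $e^\varepsilon$ times its empty-model value within its stratum, plus $o(1)$. Hence
$$\sum_{j\text{ not rare}}M_j^2\lesssim n,\qquad\|M\|^2\lesssim n+Q^2\,\frac{\ln n_r}{n_r}.$$

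*The second step.* We have $\|W\|^2\le2nm$ and $\max_i|W_i|\lesssim\sqrt{m\ln n}$. The conditional Hoeffding bound gives
$$\max_{2\le j\le m+1}|\langle Z_j,M\rangle|\le\frac{|\langle W,M\rangle|}m+O(\sqrt{\ln m}\,\|M\|)\le O(n/\sqrt m)+o(Q).$$
By (15), this is at most $Q/2$ when $A$ is large.

Given the relevant covariates and the outcomes, an irrelevant feature equals $-1$ on all rare subjects with probability $2^{-n_r}$. Independently, the other subjects contribute a nonnegative amount to its score with probability at least $1/2$. Since $(p-p_0)2^{-n_r}\to\infty$, some $k\notin s_0$ has $\langle Z_k,M\rangle\ge Q-n_r$. The second selected feature is therefore irrelevant.

The curvature of $\ell$ in each coordinate is at most $4n$. Each of the first two steps thus increases $\ell$ by $\gtrsim n/\ln^2n\gg\ln p$, and EBIC accepts both. □

**Proof of Theorem 4** Conditions (C1)–(C3) hold, and $b=1$. Let $\mu_l$ be the masses of the atoms of $\mu$, and put $Y=n^2\sum_l\mu_l^2$. Equal covariate patterns have equal risks, so $Y\ge n^2\varrho^{p_0}$. By superadditivity of $f$,
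$$N\ge\sum_lf(n\mu_l)\ge\frac Y{1+\sqrt Y}.$$
In part 1, $Y\ge n^\varepsilon$ and $p_0=O(\ln n)$, so (C4) and (C5) hold. Theorem 1 applies along every sequence of models in the class, which gives uniformity.

For part 2, take the nonzero coefficients to be $1,a,\dots,a^{p_0-1}$. Choose the constant $a$ so large that two covariate patterns have log risks at distance at least one whenever they differ in one of the last $p_0-1$ relevant coordinates. This is possible because the support is finite. With $\eta'$ an independent copy of $\eta$, the bound $f(x)\le x^2$ gives
$$N\le n^2\Pr(|\eta-\eta'|<1)\le n^2\varrho^{p_0-1}\to0 .$$
Theorem 2 bounds the worst-case success probability by $(\ln2+o(1))/\ln(p/2)$, which tends to zero. □
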